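\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\def\cW{\mathcal{W}}
\def\cT{\mathcal{T}}
\def\cM{\mathcal{M}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\E{\mathbb{E}}
\def\Rreuse{R_{\mathrm{reuse}}}
\def\Rnew{R_{\mathrm{new}}}

\title{Malleable Coding with Fixed Reuse\\ under Cut-and-Paste Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stored file is often edited by cutting out a passage and pasting it elsewhere. In malleable coding with fixed reuse, a prefix of the old codeword must survive the edits, and the new codeword pays for this in redundancy. The trade-off is known for memoryless updates. We find its leading term for block moves, with vanishing error probability. Let a file of length $n$ be uniform on a nondegenerate type class, let a fixed fraction $\alpha\in(0,1)$ of its compressed length be reused, and let $s=o(n/\log n)$ moves be made. The least redundancy per move is $(\min\{3\alpha,2\}+o(1))\log n$ bits for worst-case moves. For uniformly random moves with $s\to\infty$, it is $(3\alpha-\alpha^3+o(1))\log n$ bits. By comparison, the letterwise prefixes of Varshney, Kusuma, and Goyal need $(3-o(1))\log n$ bits for a single move. The converses hold for all codes and follow from sharp isoperimetric and entropy inequalities for strings with few repeats. As a consequence, the rate region for $\gamma n/\log n$ random moves is not convex when $\gamma>0$ is small.
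\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{oving} a paragraph from one place in a document to another adds nothing and removes nothing. One would hope that most of the compressed document could stay where it is. This paper determines the price of leaving it there.

Varshney, Kusuma, and Goyal \cite{VKG,VKG16} introduced \emph{malleable coding with fixed reuse}. A file $X$ of length $n$ is compressed and later edited into a file $Y$, whose codeword must begin with a fixed-length prefix of the codeword of $X$. The prefix is written before the edit is known. Part of it goes stale, so the new codeword is longer than a fresh compression of $Y$. For memoryless updates, \cite{VKG} expresses this trade-off as an optimization over prefixes that describe a letterwise function of $X$, and finds the boundary to be convex.

How far can such codes be improved? For memoryless updates the first-order answer is classical. The optimum over all prefixes is given by source coding with a helper \cite{AK,Wyner}, and it too is convex. We therefore keep the storage model and turn to an edit that no memoryless channel describes: the \emph{block move}, or cut and paste. A move is specified by three positions, so appending it to the codeword costs about $3\log n$ bits. For a single move, we show that letterwise prefixes do no better than this.

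Our main result is the optimal coefficient of $\log n$. Let the file be uniform on a nondegenerate type class, let a fixed fraction $\alpha\in(0,1)$ of its compressed length be reused, and let there be $o(n/\log n)$ moves. With vanishing error probability, the coefficient per move is
\[
\min\{3\alpha,2\}\quad\mbox{for worst-case moves,}\qquad 3\alpha-\alpha^3\quad\mbox{for a growing number of random moves.}
\]
Neither value depends on the letter frequencies. The second is strictly concave in $\alpha$, and we deduce that the convexity of the memoryless theory does not extend to block moves.

Section~\ref{sec:motivation} gives motivation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:bench} describes typical files and two benchmarks. Section~\ref{sec:main} contains the coding theorems, and Section~\ref{sec:further} draws consequences. Section~\ref{sec:connections} relates the results to other problems, and Section~\ref{sec:closing} concludes.

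\section{Technological Motivations}
\label{sec:motivation}

Fixed reuse suits a remote store that can truncate and append but does not recompress. Only the new suffix crosses the network. A long prefix saves transmission, and the redundancy of the new codeword is the storage spent in exchange.

Many updates rearrange material. Authors reorder sections, programmers move functions, and segments of a genome change places \cite{BP}. One such edit can shift most letters of a file. A prefix that records what stands at each position is badly damaged, although almost every short substring is still present. This suggests that the prefix should record substrings and omit their positions. Both of our constructions do so.

\section{Problem Statement}
\label{sec:problem}

Storage is binary and logarithms are to base $2$. Let $\cW$ be a finite alphabet with at least two letters. The file $X$ is uniform on a type class $\cT\subset\cW^n$. The class is \emph{nondegenerate}: its type $p$ converges to a strictly positive distribution as $n\to\infty$. We write $H$ for the entropy of $p$, so that $\log|\cT|=nH-O(\log n)$. Moves preserve the type, and fixing it removes $\sqrt n$ fluctuations that would mask the cost of a few edits. Memoryless files are treated in Section~\ref{sec:further}. Limits may be taken along any subsequence of lengths $n$.

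A \emph{move} is a triple $M=(a,b,c)$ with $0\le a<b<c\le n$. It cuts after positions $a$, $b$, $c$ and exchanges the two middle segments:
\[
Mx=x_1^a\;x_{b+1}^c\;x_{a+1}^b\;x_{c+1}^n .
\]
The set $\cM$ of moves has $\binom{n+1}{3}$ members and is closed under inversion. Let $N_s(S)$ be the set of strings reachable from $S$ in at most $s$ moves. Then $|N_s(S)|\le n^{3s}|S|$.

A code represents $X$ by a $k$-bit prefix $f(X)$ followed by a fixed-length suffix. It represents the new version by the same prefix followed by a $k'$-bit suffix. Each version is decoded from its own codeword alone. Thus each prefix value $\xi$ has a set $\cD_\xi$ of at most $2^{k'}$ decodable new versions. The \emph{redundancy} is
\[
r=k+k'-\log|\cT| .
\]
An error occurs if the old codeword is decoded incorrectly or if the update fails. We consider two meanings of failure.
\begin{itemize}
\item \emph{Worst-case moves:} $N_s(X)\not\subseteq\cD_{f(X)}$.
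\item \emph{Random moves:} $Y\notin\cD_{f(X)}$, where $Y=M_s\cdots M_1X$ and the moves are uniform on $\cM$, independent of each other and of $X$.
\end{itemize}

\begin{defn}
Fix sequences $s=s(n)\ge1$ and $k=k(n)$ with $k/(nH)\to\alpha\in(0,1)$. A number $\kappa$ is \emph{achievable} if there are codes with error probability tending to zero and $r\le(\kappa+o(1))s\log n$. The infima of the achievable numbers under the two criteria are $\kappa_{\rm worst}$ and $\kappa_{\rm rand}$.
\end{defn}

The abbreviation a.a.s.\ means with probability tending to one.

\section{Typical Files and Two Benchmarks}
\label{sec:bench}

\subsection{Typical Files}

Three lengths are used throughout:
\[
w=\lceil(\log n)^{2/3}\rceil,\qquad m=\lceil(\log n)/H\rceil+2w,\qquad B=\lceil\log^2n\rceil .
\]
Note that $mH=(1+o(1))\log n$ and $m=o(B)$. A \emph{window} is an interval of positions, and its \emph{word} is the substring there. For a word $z$, put $\imath(z)=-\sum_i\log p(z_i)$. At most $2^I$ words of a given length have $\imath(z)\le I$, and $\imath(x)=nH$ for $x\in\cT$. The \emph{chunks} of a file are its consecutive blocks of $w$ letters, the last possibly shorter.

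\begin{lem}
\label{lem:typical}
For some sequence $\epsilon_n\to0$, a.a.s.\ $X$ has the following properties.
\begin{itemize}
\item[(T1)] All but $\epsilon_nn$ windows of length $m-w$ carry a word that occurs only once in the file.
\item[(T2)] The sum over chunks of $\max_z\big|\imath(z)-|z|H\big|$, where $z$ ranges over the prefixes of the chunk, is at most $\epsilon_nn$.
\end{itemize}
\end{lem}

The proof is in the Appendix. Members of $\cT$ with these properties are called \emph{typical}.

Call a string \emph{$\delta$-rich} if at least $(1-\delta)n$ words of length $m$ occur in it exactly once. A move destroys fewer than $3m$ windows of length $m$ and creates fewer than $3m$. It therefore lowers the number of such words by at most $6m$. Hence, if $s=o(n/\log n)$, there is a sequence $\delta_n\to0$ such that every string within $s$ moves of a typical file is $\delta_n$-rich.

\subsection{Two Benchmarks}

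The simplest code keeps the whole old codeword and appends the moves. It shows that $\kappa=3$ is achievable. The codes of \cite{VKG} store a letterwise function of the file in the prefix. For one move they have at least the same cost, however small the reused fraction.

\begin{prop}
\label{prop:letterwise}
Let $s=1$ and let $\phi$ be a nonconstant function on $\cW$. Suppose $\phi(X_1),\ldots,\phi(X_n)$ can a.a.s.\ be decoded from the prefix. Then, under either criterion, vanishing error requires $r\ge(3-o(1))\log n$.
\end{prop}
\begin{IEEEproof}
Write $u$ for the image of the file under $\phi$. For i.i.d.\ letters, two windows of length $K$ in $u$ agree with probability $2^{-\Omega(K)}$. Conditioning on the type costs a polynomial factor. So for a suitable $K=O(\log n)$, a.a.s.\ all such windows carry different words.

Consider such a $u$ and moves with $b-a\ge K$ and $c-b\ge K$. The first disagreement between $u$ and $Mu$ lies in $(a,a+K]$, and the last lies in $(c-K,c]$. Given $a$, the next $K$ letters of $Mu$ determine $b$. Thus the map $(x,M)\mapsto(f(x),Mx)$ is at most $K^2$-to-one on a set of $(1-o(1))|\cT||\cM|$ successful pairs. Its image on that set has at most $2^{k+k'}$ members.
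\end{IEEEproof}

\section{Main Results}
\label{sec:main}

\begin{thm}
\label{thm:worst}
If $1\le s=o(n/\log n)$, then $\kappa_{\rm worst}=\min\{3\alpha,2\}$.
\end{thm}

\begin{thm}
\label{thm:rand}
If $s\to\infty$ and $s=o(n/\log n)$, then $\kappa_{\rm rand}=3\alpha-\alpha^3$.
\end{thm}

In both theorems, the codes have old codewords of at most $\log|\cT|+\log\log n+4$ bits. The converses allow old codewords of any length.

The formulas may be read as follows. Suppose the prefix holds unordered fragments covering a fraction $\alpha$ of the file. A cut through a fragment costs one pointer of $\log n$ bits. The three cuts of a move are rejoined cyclically, so two pointers repair all three. The mean number of pointers is then $\E\min\{\mathrm{Bin}(3,\alpha),2\}=3\alpha-\alpha^3$, and the largest is $2$. Alternatively, the prefix can spread its information evenly over the file, so that every cut costs $\alpha\log n$ bits.

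The converses say that no other prefix does better. They rest on the following statement about one move.

\begin{thm}
\label{thm:expansion}
Fix $\alpha\in(0,1)$ and a sequence $\delta_n\to0$. Let $S$ be a nonempty set of $\delta_n$-rich strings of length $n$ with $\log|S|\le(1-\alpha+\delta_n)nH$. Then
\begin{equation}
\label{eq:iso}
|N_1(S)|\ge n^{\min\{3\alpha,2\}-o(1)}\,|S| .
\end{equation}
Moreover, if $V$ is any random variable with values in $S$ and $M$ is an independent uniform move, then
\begin{equation}
\label{eq:ent}
H(MV)\ge H(V)+(3\alpha-\alpha^3-o(1))\log n .
\end{equation}
The $o(1)$ terms are uniform in $S$ and $V$.
\end{thm}

We first construct the codes, then prove a lemma about guessing a move, and finally prove the three theorems.

\subsection{From Channels to Codes}

A good prefix says much about the file but is insensitive to edits. It is enough to find a channel $P(u|x)$, from $\cT$ to a finite set, with these two properties. Let $U$ be its output on input $X$, generated independently of the moves.

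Call the channel \emph{$\beta$-informative} if there are sets $A_u\subseteq\cT$ with $\max_u|A_u|\le2^{(1-\beta+o(1))nH}$ and $X\in A_U$ a.a.s. For $\rho\ge0$, call it \emph{$\rho$-stable} if
\begin{equation}
\label{eq:stable}
P(u|y)\ge2^{-\rho}P(u|x).
\end{equation}
For worst-case moves, \eqref{eq:stable} must hold for all $u$, $x$, and $y\in N_s(x)$. For random moves, it must hold a.a.s.\ at $(u,x,y)=(U,X,Y)$.

\begin{lem}
\label{lem:code}
Suppose $3s\log n\le(\beta-\alpha-\epsilon)nH$ for some fixed $\epsilon>0$. A $\beta$-informative, $\rho$-stable channel yields codes with vanishing error, $r\le\rho+\log\log n+4$, and old codewords of at most $\log|\cT|+\log\log n+4$ bits.
\end{lem}
\begin{IEEEproof}
We use the exponential representation of a channel, as in \cite{LEG}. Let the $E_u$ be independent unit exponentials, and let $u(x)$ minimize $E_u/P(u|x)$. Then $u(x)$ has law $P(\cdot|x)$, and the minimum is a unit exponential. Define
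\[
\mathcal C_u=\{x\in A_u:u(x)=u\},\qquad
\mathcal L_u=\{y\in N_s(A_u):E_u\le2^\rho P(u|y)\log n\}.
\]
A.a.s.\ the minimum for $X$ is at most $\log n$ and $X\in\mathcal C_{u(X)}$. By stability, a.a.s.\ $\mathcal L_{u(X)}$ contains $Y$, or all of $N_s(X)$ in the worst case. Since $\Pr[E_u\le t]\le t$, we have $\E\sum_u|\mathcal L_u|\le2^\rho|\cT|\log n$. By Markov's inequality we may fix the $E_u$ so that the failure probability vanishes and $\sum_u|\mathcal L_u|\le3\cdot2^\rho|\cT|\log n$.

Give $u$ the weight $|\mathcal L_u|+2^\rho|\mathcal C_u|$. The total weight is at most $(3\log n+1)2^\rho|\cT|$. Each weight is at most $2^{\rho+1}n^{3s}|A_u|$, which is at most $2^{\rho-k}|\cT|$ for large $n$. Place the outputs $u$ one at a time in the lightest of $2^k$ bins. Every bin ends with weight at most the average plus one item, hence at most $8\cdot2^{\rho-k}|\cT|\log n$.

The prefix of $x$ names the bin of $u(x)$. The old suffix indexes the union of the sets $\mathcal C_u$ in that bin, and the new suffix indexes the union of the sets $\mathcal L_u$.
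\end{IEEEproof}

\subsection{Two Channels}

The first channel is a randomized Bloom filter \cite{Bloom} of the substrings of the file. Filters of substrings are used in genome assembly \cite{Pell}.

\begin{lem}
\label{lem:filter}
For each $\beta\in(0,1)$ there is a $\beta$-informative channel that is $(3\beta+o(1))s\log n$-stable for worst-case moves.
\end{lem}
\begin{IEEEproof}
Put each of the positions $0,\ldots,n$ in a set $Z$ independently with probability $1/B$, and break $x$ after every position in $Z$. Let $F(x,Z)$ be the set of words of length $m$ that occur inside the resulting fragments. Let $U_0\subseteq\cW^m$ contain each word independently with probability $\zeta=2^{-\beta H}$. The output is $U=F(x,Z)\cup U_0$, so
\[
P(u|x,Z)=\Pr[U_0=u]\;\zeta^{-|F(x,Z)|}\;\mathbf 1\{F(x,Z)\subseteq u\}.
\]

\emph{Stability.} Let $y=Mx$. Let $Z'$ be the set $Z\cup\{a,b,c\}$, carried along with the letters to their positions in $y$. Then $F(y,Z')\subseteq F(x,Z)$, and the two sets differ by at most $3m$ words. Hence $P(u|y,Z')\ge\zeta^{3m}P(u|x,Z)$. The probability of drawing $Z'$ is $B^{-3}$ times the total probability of the sets $Z$ that lead to it. Therefore
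\[
P(u|y)\ge B^{-3}\zeta^{3m}P(u|x)=n^{-3\beta-o(1)}P(u|x).
\]
Apply this once for each move.

\emph{Counting similar files.} Fix a typical $x$. We claim that at most $2^{(n-j)H+o(n)}$ typical files $x'$ share exactly $j$ distinct words of length $m$ with $x$.

Call a word of length $m$ in $x$ \emph{anchored} if its first $m-w$ letters occur only once in $x$. By (T1), at least $j-o(n)$ windows of $x'$ carry anchored words. In each chunk of $x'$, record the offset $\ell\in\{1,\ldots,w\}$ of the last position at which such a window ends, or $\ell=0$ if there is none. The offsets sum to at least $j-o(n)$.

When $\ell>0$, the first $m-w$ letters of that window precede the chunk. They determine the window's word, and so the first $\ell$ letters of the chunk. Thus $x'$ can be rebuilt from left to right from the offsets and the word $z$ formed by all its other letters. There are $(w+1)^{\lceil n/w\rceil}=2^{o(n)}$ choices of offsets, and (T2) for $x'$ gives $\imath(z)\le(n-j)H+o(n)$. This proves the claim.

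\emph{Information.} A.a.s.\ $X$ is typical and $|Z|\le2n/B$. Then $|F(X,Z)|\ge(1-\epsilon'_n)n$ for a suitable $\epsilon'_n\to0$. Let $A_u$ consist of the typical files having at least $(1-\epsilon'_n)n$ distinct words of length $m$ in $u$. Then $X\in A_U$ a.a.s.

Suppose $x'$ shares $j$ words with $x$. It has at most $n-j$ other words, and $x'\in A_U$ requires at least $n-j-\epsilon'_nn$ of them to lie in $U_0$. This has probability at most $2^{o(n)}\zeta^{n-j}$. By the claim, for typical $x$,
\[
\E\big[\,|A_U|\;\big|\;X=x\big]\le2^{o(n)}\sum_{j=0}^n2^{(n-j)(1-\beta)H}=2^{(1-\beta+o(1))nH}.
\]
Replace $A_u$ by the empty set whenever its size exceeds $n$ times this bound. By Markov's inequality, still $X\in A_U$ a.a.s.
\end{IEEEproof}

The second channel outputs fragments of a lightly scrambled file. It uses the description of moves by permutations familiar from genome rearrangement \cite{BP}, together with the Ewens distribution \cite{Ewens}.

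\begin{lem}
\label{lem:reads}
For each $\beta\in(0,1)$ there is a $\beta$-informative channel that is $(2+o(1))s\log n$-stable for worst-case moves. If $s\to\infty$ and $s=o(n)$, it is also $(3\beta-\beta^3+o(1))s\log n$-stable for random moves.
\end{lem}
\begin{IEEEproof}
Place a special symbol at position $0$, and let $\sigma(i)=i+1\bmod(n+1)$. For a permutation $\pi$ of $\{0,\ldots,n\}$, let $|\pi|$ be the least number of transpositions with product $\pi$. Draw $\pi$ with probability proportional to $\theta^{-|\pi|}$, where $\theta=nB^2$. Independently, make each position a \emph{seed} with probability $1-(1-\beta)^{1/B}=O(1/B)$. The \emph{read} from a seed $i$ is the word found at positions
\[
i,\ (\sigma\pi)(i),\ \ldots,\ (\sigma\pi)^B(i).
\]
The output is the multiset of reads. Let $K$ be the union, over all reads, of their first $B$ positions. The output depends on $\sigma\pi$ only through its values on $K$.

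\emph{Information.} The identity $\sum_\pi t^{|\pi|}=\prod_{i=1}^n(1+it)$ gives $\E|\pi|=\sum_ii/(\theta+i)\le n/B^2$. Let $K_0$ be the union of the cyclic intervals of length $B$ starting at the seeds. Each position lies in $K_0$ with probability $\beta$, and $|K_0|$ has variance $O(nB)$. A read leaves its interval only if the interval contains one of the at most $2|\pi|$ points moved by $\pi$. The expected number of such reads is $O(n/B^2)$, so $\E|K\triangle K_0|=O(n/B)$. Hence $|K|=(\beta+o(1))n$ a.a.s.

A.a.s.\ we also have $|\pi|\le n/B$ and $O(n/B)$ reads. Given the output, there are then $2^{O((n/B)\log n)}=2^{o(n)}$ ways to specify $\pi$ and the seed of each read. These determine $K$ and the letters on it. Since $K$ is independent of $X$, the other letters are a sample without replacement. By Chebyshev's inequality they a.a.s.\ form a word $z$ with $\imath(z)\le(1-\beta+o(1))nH$. The files having such a description form the required set $A_u$.

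\emph{Worst-case moves.} Name the letters by their positions in $x$ throughout the editing. The move $(a,b,c)$ changes the successor map $\sigma$ into $\sigma\circ(a\;b\;c)$. After $s$ moves the successor map is $\sigma\tau$, where $\tau=\tau_1\cdots\tau_s$ and $\tau_i$ is a $3$-cycle on the set $T_i$ of letters preceding the cuts of move $i$.

The laws of $\pi$ and of the seeds are invariant under renaming. So $P(\cdot|y)$ is the law of the reads obtained by following $\sigma\tau\pi'$, where $\pi'$ has the law of $\pi$. The substitution $\pi'=\tau^{-1}\pi$ preserves the output and has $|\pi'|\le|\pi|+2s$. Hence $P(u|y)\ge\theta^{-2s}P(u|x)$. The same bound covers fewer than $s$ moves.

\emph{Random moves.} Let $J=\pi(K)$. The substitution $\pi'=\chi\pi$ preserves the output whenever $\chi$ agrees with $\tau^{-1}$ on $J$. Call $T_i$ \emph{isolated} if it meets no other $T_j$. Obtain $\chi$ from $\tau^{-1}$ by changing the factors $\tau_i^{-1}$ with isolated $T_i$ as follows. Delete the factor if $T_i\cap J$ is empty. Replace it by the transposition of $g$ and $\tau_i^{-1}(g)$ if $T_i\cap J=\{g\}$. Then $\chi$ agrees with $\tau^{-1}$ on $J$, and
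\[
|\chi|\le\sum_{i=1}^s\min\{|T_i\cap J|,2\}+2\,\#\{i:T_i\mbox{ is not isolated}\}.
\]
The $T_i$ are independent uniform triples, independent of $J$. Each fails to be isolated with probability $O(s/n)$. By the inequalities of Chebyshev and Markov, a.a.s.\ $|\chi|\le t$ for a deterministic $t=(3\beta-\beta^3+o(1))s$.

Fix $x$ and the moves. Let $P'(u)$ be the probability that the output is $u$ and $|\chi|\le t$. There are at most $5^s$ possibilities for $\chi$, so for fixed seeds the map $\pi\mapsto\chi\pi$ is at most $5^s$-to-one. Hence $P(u|y)\ge5^{-s}\theta^{-t}P'(u)$. Finally,
\[
\Pr\big[P'(U)<\tfrac12P(U|X)\big]\le2\Pr[\,|\chi|>t\,]\to0 .
\]
So the channel is stable with $\rho=t\log\theta+s\log5+1$.
\end{IEEEproof}

\subsection{Guessing the Move}

Theorem~\ref{thm:expansion} holds because knowledge of $S$ lets one guess the move from the edited file much better than by chance. The guesser learns to predict the text from most of the file. It then looks for three places at which a cyclic rejoining would fit its predictions.

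\begin{lem}
\label{lem:guess}
For $S$ as in Theorem~\ref{thm:expansion}, there is a conditional distribution $Q(M|y)$ such that, uniformly in $S$ and $x\in S$,
\begin{align}
\sum_{M\in\cM}Q(M|Mx)&\ge n^{\min\{3\alpha,2\}-o(1)},\label{eq:guess1}\\
\frac1{|\cM|}\sum_{M\in\cM}\log\frac1{Q(M|Mx)}&\le(3-3\alpha+\alpha^3+o(1))\log n.\label{eq:guess2}
\end{align}
\end{lem}
\begin{IEEEproof}
Put $\lambda=\lceil\log n\rceil$. Fix $\eta>0$ so small that
\[
\mu=\frac{1-\alpha}{1-\eta}+\eta
\]
satisfies $\mu+\eta<1$. We let $n\to\infty$ first and $\eta\to0$ last.

\paragraph{Building a predictor}
Let $\tilde S$ consist of all strings obtained by cutting a member of $S$ into at most $2n/B$ segments and permuting them. Then
\[
\log|\tilde S|\le\log|S|+(4n/B)\log(n+1)\le(1-\alpha+o(1))nH .
\]
Let $\nu_0(\cdot|z)$ be the law of the next letter of a uniform member of $\tilde S$ that begins with $z$. Take it uniform on $\cW$ when this is undefined. Put $\nu=(1-1/n)\nu_0+1/(n|\cW|)$, and extend $\nu$ to words by the chain rule. Every prefix $z$ of a member of $\tilde S$ satisfies
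\begin{equation}
\label{eq:nu}
-\log\nu(z)\le\log|\tilde S|+2 .
\end{equation}

A \emph{labeling} of a string marks each letter with probability $1/B$ and gives each letter a uniform time in $[0,1]$, all independently. A \emph{piece} starts at a marked letter and stops just before the next one, or at the end of the string. Its time is that of its first letter. It is \emph{hidden} if this time exceeds $1-\eta$, and \emph{visible} otherwise. In order of time, let the visible pieces be $P_1,\ldots,P_v$ and the hidden pieces $P_{v+1},\ldots,P_{v+h}$. For words $z$, $L$, and $R$, define
\[
q(z)=\frac1v\sum_{j=1}^v\nu(z|P_1\cdots P_{j-1}),\qquad q(R|L)=\frac{q(LR)}{q(L)},
\]
with $q=\nu$ if $v=0$. Each $q(\cdot|L)$ is a distribution on the words of any given length. The predictor $q$ depends only on $S$ and the ordered list of visible pieces.

\paragraph{Accuracy on the hidden pieces}
This step is an online-to-batch argument in the manner of \cite{CCG}. Fix $x\in S$ and label it. A.a.s.\ $v=(1-\eta+o(1))n/B$, $h=(\eta+o(1))n/B$, and no piece is longer than $B^2$. Condition on marks and a value of $v$ with these properties. The time order of the pieces is still uniform.

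For $j\le v$ and a piece $P$, put $\ell_j(P)=-\log\nu(P|P_1\cdots P_{j-1})$. This lies in $[0,\Lambda]$, where $\Lambda=B^2\log(n|\cW|)$. Let $e_j$ be the average of $\ell_j$ over $P_j,\ldots,P_{v+h}$, and let $\bar\ell_j$ be its average over the hidden pieces.

Given the first $j-1$ pieces, $P_j$ is uniform among the others, and the hidden pieces are a uniform $h$-subset of the others. So the terms $\ell_j(P_j)-e_j$ are martingale differences, and $\E|\bar\ell_j-e_j|\le\Lambda/\sqrt h$. Consequently
\[
\E\Big|\sum_{j\le v}\big(\bar\ell_j-\ell_j(P_j)\big)\Big|\le\Lambda\sqrt v+\Lambda v/\sqrt h=o(n).
\]
The word $P_1\cdots P_v$ is a prefix of a member of $\tilde S$, so \eqref{eq:nu} bounds $\sum_j\ell_j(P_j)$. With Jensen's inequality we obtain, a.a.s.,
\begin{equation}
\label{eq:hidden}
\sum_{P\ \mathrm{hidden}}-\log q(P)\le\frac hv\sum_{j\le v}\bar\ell_j\le\Big(\frac{1-\alpha}{1-\eta}+o(1)\Big)\eta nH .
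\end{equation}

\paragraph{Scoring the positions}
For a position $g$, let $L_g$ be the part of its piece up to and including $g$, and let $R_g=x_{g+1}^{g+m}$. Positions where either is undefined are ignored. Put
\[
\Gamma_d(L)=\{R\in\cW^m:q(R|L)\ge2^{-d}\}\quad(d=0,\ldots,\lambda-1),\qquad\Gamma_\lambda(L)=\cW^m .
\]
For every $d\le\lambda$, at most $2^d$ of the words occurring in $x$ lie in $\Gamma_d(L)$. Let $d(g)$ be the least $d$ with $R_g\in\Gamma_d(L_g)$. Then $d(g)\le1-\log q(R_g|L_g)$.

Let $\cE$ be the set of $g$ such that $g$ and $g+m$ lie in the same hidden piece and $R_g$ occurs once in $x$. Without the word ``hidden,'' a.a.s.\ $n-o(n)$ positions would qualify, because $x$ is rich and $m=o(B)$. Pieces are hidden independently, so Chebyshev's inequality gives $|\cE|=(\eta+o(1))n$ a.a.s.

By the chain rule, the left side of \eqref{eq:hidden} is a sum of nonnegative terms, one for each letter of a hidden piece. For $g\in\cE$, the quantity $-\log q(R_g|L_g)$ is the sum of $m$ of these terms, and each term serves at most $m$ values of $g$. Since $mH=(1+o(1))\lambda$, a.a.s.
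\begin{equation}
\label{eq:score}
\frac1{|\cE|}\sum_{g\in\cE}d(g)\le\mu\lambda .
\end{equation}
Call a labeling \emph{good} if it has all the a.a.s.\ properties established so far.

\paragraph{The guessing rule}
On input $y$, with probability $1/2$ output a uniform move. Otherwise draw a labeling of $y$, and form its predictor and its words $L'_g,R'_g$ as above. Draw uniformly a position $g_1$, three numbers $d_1,d_2,d_3\in\{0,\ldots,\lambda\}$, and two residues modulo $B^3$. A \emph{candidate} is a pair of positions $(g_2,g_3)$ with these residues such that $R'_{g_2}$ and $R'_{g_3}$ each occur at most $3m$ times in $y$, and
\[
R'_{g_2}\in\Gamma_{d_1}(L'_{g_1}),\qquad R'_{g_3}\in\Gamma_{d_2}(L'_{g_2}),\qquad R'_{g_1}\in\Gamma_{d_3}(L'_{g_3}).
\]
Choose a uniform candidate and output $(g_1,\,g_1+g_3-g_2,\,g_3)$. If there is no candidate, or this triple is not a move, output a fixed move. This defines $Q$.

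Let $y=Mx$ with $M=(a,b,c)$. For fixed $M$, a labeling of $x$ carried along with the letters is a correctly distributed labeling of $y$, and we couple the two in this way. The three \emph{junctions} of $y$ follow the positions
\[
g_1^*=a,\qquad g_2^*=a+c-b,\qquad g_3^*=c .
\]
Call $M$ \emph{spread} if $a,b,c$ are pairwise more than $B^2$ apart modulo $B^3$. The same then holds for $g_1^*,g_2^*,g_3^*$. All but a fraction $O(1/B)$ of the moves are spread.

Suppose the labeling is good, $M$ is spread, and $a,b,c\in\cE$. The cuts then lie in three different hidden pieces. The visible pieces are intact, so $x$ and $y$ have the same predictor. The pairs $(L',R')$ at the three junctions are, in order,
\[
(L_a,R_b),\qquad(L_c,R_a),\qquad(L_b,R_c).
\]
Each of $R_a,R_b,R_c$ occurs once in $x$, hence at most $3m$ times in $y$. With probability $n^{-1-o(1)}$ the rule draws $g_1=a$, $(d_1,d_2,d_3)=(d(a),d(c),d(b))$, and the residues of $g_2^*$ and $g_3^*$. After these draws, $(g_2^*,g_3^*)$ is a candidate, and choosing it produces $M$.

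\paragraph{Counting false candidates}
Keep these assumptions and draws. If a candidate has $g_i\ne g_i^*$, its residue places $g_i$ more than $B^2$ away from every junction. Its words $L'_{g_i},R'_{g_i}$ are then those of the same letter in $x$, and $R'_{g_i}$ occurs at most $6m$ times in $x$.

For positions of $x$, write $g\to_dg'$ if $R_{g'}\in\Gamma_d(L_g)$ and $R_{g'}$ occurs at most $6m$ times in $x$. This relation does not depend on $M$, and its out-degrees are at most $6m2^d$. A false candidate has both entries false, or only $g_2$, or only $g_3$. It is accordingly identified by a path of the form
\[
a\to_{d_1}i\to_{d_2}j\to_{d_3}b,\qquad a\to_{d_1}i\to_{d_2}c,\qquad\mbox{or}\qquad c\to_{d_2}j\to_{d_3}b .
\]
For any fixed $\mathbf d=(d_1,d_2,d_3)$, let $Z_{\mathbf d}(M)$ be the number of such paths. The degree bound gives
\[
\sum_{M\in\cM}Z_{\mathbf d}(M)\le3n^2(6m)^3\,2^{d_1+d_2+d_3}.
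\]
Apply Markov's inequality and a union bound over the $(\lambda+1)^3$ triples $\mathbf d$. For each labeling, all but a fraction $O(1/\lambda)$ of the moves satisfy
\begin{equation}
\label{eq:paths}
Z_{\mathbf d}(M)\le\lambda^7\,2^{d_1+d_2+d_3}/n\quad\mbox{for every }\mathbf d .
\end{equation}

\paragraph{Averaging}
Let $M$ be uniform and independent of the labeling of $x$. Let $G$ be the event that the labeling is good, $M$ is spread, $a,b,c\in\cE$, and \eqref{eq:paths} holds. On $G$, put
\[
D=\max\{\lambda,\;d(a)+d(b)+d(c)\}.
\]
Given a labeling and a move in $G$, the rule succeeds with probability at least $n^{-1-o(1)}/(1+\lambda^72^D/n)$. Hence
\begin{equation}
\label{eq:Q}
Q(M|Mx)\ge n^{-o(1)}\,\E[\mathbf 1_G2^{-D}\mid M].
\end{equation}
Given any good labeling, $G$ has probability $\eta^3+o(1)$. Conditioned further on $G$, the set $\{a,b,c\}$ is within total variation $o(1)$ of three independent uniform samples from $\cE$.

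By \eqref{eq:score} and Markov's inequality, at least a fraction $\eta$ of $\cE$ has $d(g)\le(\mu+\eta)\lambda$. Thus
\[
\E[\mathbf 1_G2^{-D}]\ge(\eta^6-o(1))\,2^{-\lambda\max\{1,3(\mu+\eta)\}}.
\]
Summing \eqref{eq:Q} over $\cM$ and letting $\eta\to0$ proves \eqref{eq:guess1}.

For \eqref{eq:guess2}, note that for $t_1,t_2,t_3\in[0,1]$,
\[
\max\{1,t_1+t_2+t_3\}\le t_1+t_2+t_3+(1-t_1)(1-t_2)(1-t_3).
\]
The right side is multilinear, and $\psi(t)=3t+(1-t)^3$ increases on $[0,1]$. So \eqref{eq:score} gives $\E[D|G]\le(\psi(\mu)+o(1))\lambda$.

The event $G$ requires three different pieces to be hidden, so $\Pr[G|M]\le\eta^3$ for every $M$. Since $\Pr[G]=\eta^3-o(1)$, all but a fraction $o(1)$ of the moves have $\Pr[G|M]=\eta^3-o(1)$. For these moves, \eqref{eq:Q} and Jensen's inequality give
\[
-\log Q(M|Mx)\le\E[D|G,M]+o(\log n).
\]
Their contribution to the left side of \eqref{eq:guess2} is therefore at most $\E[D|G]+o(\log n)$. The other moves contribute $o(\log n)$, because $Q\ge1/(2|\cM|)$. Finally, $\psi(\mu)\to3-3\alpha+\alpha^3$ as $\eta\to0$.
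\end{IEEEproof}

\subsection{Proofs of the Theorems}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:expansion}]
The map $(x,M)\mapsto(Mx,M)$ is injective. Hence
\[
|N_1(S)|=\sum_{y\in N_1(S)}\sum_MQ(M|y)\ge\sum_{x\in S}\sum_MQ(M|Mx),
\]
and \eqref{eq:guess1} gives \eqref{eq:iso}. For the same reason,
\[
H(V)+\log|\cM|=H(MV)+H(M|MV)\le H(MV)+\E[-\log Q(M|MV)],
\]
and \eqref{eq:guess2} gives \eqref{eq:ent}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:worst} and~\ref{thm:rand}]
For achievability, apply Lemma~\ref{lem:code} to the channels of Lemmas~\ref{lem:filter} and~\ref{lem:reads} with $\beta>\alpha$, and let $\beta$ decrease to $\alpha$.

For the converses, take codes with vanishing error and $r\le O(s\log n)$. Then
\[
\log|\cD_\xi|\le k'\le(1-\alpha+o(1))nH\quad\mbox{for all }\xi .
\]

\emph{Worst-case moves.} Let $S_\xi$ be the set of typical $x$ with $f(x)=\xi$ and $N_s(x)\subseteq\cD_\xi$. For large $n$, $\sum_\xi|S_\xi|\ge|\cT|/2$. For $i\le s$, the set $N_i(S_\xi)$ lies in $\cD_\xi$ and consists of rich strings. Applying \eqref{eq:iso} $s$ times gives
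\[
2^{k'}\ge|N_s(S_\xi)|\ge n^{s(\min\{3\alpha,2\}-o(1))}|S_\xi| .
\]
Summing over the $2^k$ prefixes yields $r\ge(\min\{3\alpha,2\}-o(1))s\log n$.

\emph{Random moves.} Put $C=f(X)$. Condition on the event that $X$ is typical and lies in $N_s(\cD_C)$. This event depends only on $X$. It holds a.a.s., since $Y\in\cD_C$ implies $X\in N_s(\cD_C)$. After conditioning, the moves are still uniform and independent of $X$, we have $H(X)\ge\log|\cT|-1$, and $\epsilon=\Pr[Y\notin\cD_C]$ still vanishes.

Given $C=\xi$, every intermediate version is a rich member of $N_{2s}(\cD_\xi)$. This set has at most $n^{6s}2^{k'}\le2^{(1-\alpha+o(1))nH}$ members. Apply \eqref{eq:ent} $s$ times, average over $\xi$, and add $H(C)$ to obtain
\[
H(C,Y)\ge\log|\cT|-1+(3\alpha-\alpha^3-o(1))s\log n .
\]
The pair $(C,Y)$ takes at most $2^r|\cT|$ values when $Y\in\cD_C$, and at most $n^{3s}|\cT|$ values in all. Therefore
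\[
H(C,Y)\le1+\log|\cT|+(1-\epsilon)r+3\epsilon s\log n .
\]
Together these give $r\ge(3\alpha-\alpha^3-o(1))s\log n$.
\end{IEEEproof}

Neither constant in Theorem~\ref{thm:expansion} can be increased, since the resulting converse would contradict the codes.

\section{Further Characterizations}
\label{sec:further}

\subsection{Failure of Convexity}

We now pass to rates, as in \cite{VKG}. Let the letters of the file be i.i.d.\ with a fixed, strictly positive law of entropy $H$. Let the update consist of $s=\lfloor\gamma n/\log n\rfloor$ random moves. Consider codes with vanishing error, prefix length $\lfloor n\Rreuse\rfloor$, and old codeword length $nH+o(n)$. Let $\Rnew^*(\Rreuse)$ be the infimum of the asymptotic rates of their new codewords.

\begin{cor}
\label{cor:rate}
For each $\alpha\in(0,1)$, as $\gamma\to0$,
\[
\Rnew^*(\alpha H)=H+(3\alpha-\alpha^3)\gamma+o(\gamma).
\]
In particular, $\Rnew^*$ is not convex for any sufficiently small $\gamma>0$.
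\end{cor}
\begin{IEEEproof}
A.a.s.\ the type of the file is within $n^{-1/3}$ of the letter law. Such types have $\log|\cT|=nH+O(n^{2/3})$.

For the upper bound, fix a small $\gamma$ and spend $O(\log n)$ bits of the prefix on the type. Lemmas~\ref{lem:code} and~\ref{lem:reads} apply with $\beta=\alpha+4\gamma/H$. They apply to every sequence of these types, and so to the worst type at each $n$. Hence $\Rnew^*(\alpha H)\le H+(3\beta-\beta^3)\gamma$.

For the lower bound, suppose that $\Rnew^*(\alpha H)<H+(3\alpha-\alpha^3-\epsilon)\gamma_i$ for a fixed $\epsilon>0$ along a sequence $\gamma_i\to0$. For each $i$, choose a code below this rate with error at most $1/i$, at an increasing length $n_i\ge\gamma_i^{-4}$. Some sequence of the above types has vanishing conditional error. On it, $r\le(3\alpha-\alpha^3-\epsilon+o(1))s\log n$, while $s\to\infty$ and $s=o(n/\log n)$. This contradicts Theorem~\ref{thm:rand}.

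Lastly, $\Rnew^*(H/2)$ exceeds the average of $\Rnew^*(H/4)$ and $\Rnew^*(3H/4)$ by $3\gamma/32+o(\gamma)$.
\end{IEEEproof}

For memoryless updates, convexity comes from using different codes on different parts of the file. That device is unavailable here because one move can cut several parts.

\subsection{Comparison with Substitutions}

A substitution also takes about $\log n$ bits to describe, but a code need not pay for its address. Let the channel replace each letter by a uniform one with probability $\epsilon$. Taking Hamming balls for the sets $A_u$ shows that it is $\beta$-informative for some $\beta>\alpha$ when $\epsilon$ is small. One substitution changes $P(u|x)$ by a factor of at most $|\cW|/\epsilon$. The proof of Lemma~\ref{lem:code} then gives redundancy $O(s+\log\log n)$ for $s=o(n/\log n)$ substitutions that together preserve the type. By Theorem~\ref{thm:worst}, no code achieves such a saving for block moves.

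\section{Connections}
\label{sec:connections}

\subsection{Source Coding with a Helper}

The prefix acts as the helper's message in the problem of Ahlswede and K\"orner \cite{AK} and Wyner \cite{Wyner}. For memoryless pairs, the least update rate is the minimum of $H(Y|U)$ over single-letter chains $U\leftrightarrow X\leftrightarrow Y$ with $I(U;X)\le\Rreuse$. Wang, Lim, and Gastpar \cite{WLG} solve related caching problems for memoryless sources. For general sources there is an information-spectrum formula \cite{MK}, but it optimizes over all block channels and does not resolve sublinear redundancy.

For binary substitutions, the underlying extremal facts are Harper's theorem \cite{Harper} and Mrs.~Gerber's lemma \cite{WZ}. Inequalities \eqref{eq:iso} and \eqref{eq:ent} are asymptotic counterparts for block moves. Some hypothesis such as richness is necessary, because a type class of low entropy is small and closed under moves.

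\subsection{Synchronization and Error Correction}

Block moves have been studied for error correction \cite{SZ} and for document exchange, where the optimal sketch for $s$ moves has $\Theta(s\log n)$ bits \cite{CJLW}. Torn-paper codes \cite{SV} and break-resilient codes \cite{Wang} recover a message from unordered fragments. In those problems the receiver holds a rearranged string, and the rearrangement must be undone or reproduced. Here the prefix is committed before the edit, and the old arrangement may be forgotten. To the best of our knowledge, the dependence of redundancy on the reused fraction had not been determined for block moves.

\subsection{Differential Privacy}

Worst-case stability is pure differential privacy \cite{DMNS}, with files regarded as neighbors when they differ by moves. The scrambling in Lemma~\ref{lem:reads} is the exponential mechanism \cite{MT} for the transposition distance. Lemma~\ref{lem:code} turns the privacy parameter into redundancy.

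\section{Discussion and Closing Remarks}
\label{sec:closing}

With a letterwise prefix, one cut and paste costs at least as much as writing the edit down. The best prefix lowers the coefficient of $\log n$ from $3$ to $\min\{3\alpha,2\}$, and to $3\alpha-\alpha^3$ per move for many random moves. No code lowers it further.

Several questions remain. Our codes come from random selection and are not computationally efficient. Corollary~\ref{cor:rate} gives the rate boundary only to first order in $\gamma$. We have also not determined the cost of a bounded number of random moves, or the behavior when the reused fraction tends to $0$ or $1$ with $n$.

\appendix[Proof of Lemma~\ref{lem:typical}]

First let the letters be i.i.d.\ with law $p$. The word $z$ in a given window of length $m-w$ has $\E\,\imath(z)\ge\log n+wH$. By Chebyshev's inequality, $\imath(z)\ge\log n+wH/2$ with probability $1-O(m/w^2)=1-o(1)$. Such a word reappears in some disjoint window with probability at most $2^{-wH/2}$. Each of the fewer than $2m$ overlapping windows agrees with the given one with probability at most $(\max p)^{m-w}$, as one sees by revealing the letters in order. So the expected number of exceptions in (T1) is $o(n)$.

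By Doob's maximal inequality, each chunk contributes $O(\sqrt w)$ in expectation to the sum in (T2). This sum therefore has mean $O(n/\sqrt w)=o(n)$.

Changing one letter changes either statistic by $O(\log n)$. By the bounded differences inequality \cite{McD}, each exceeds its mean by more than $n^{2/3}$ with probability $\exp(-\Omega(n^{1/3}/\log^2n))$. Conditioning on $\cT$ multiplies probabilities by at most $(n+1)^{|\cW|}$, and the lemma follows.

\end{document}
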